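# The Price of Dominant Truth-Telling in Stochastic Dynamic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Independent System Operator must balance the power of $N$ stochastic dynamic agents over a fixed horizon, while each agent observes its own disturbances privately. We determine the order of the social welfare that must be given up to make truth-telling exactly dominant, against opponents who may react to everything dispatched so far. Bids are sealed. Agents are risk neutral, with independent observations, unconstrained inputs, and smooth, strongly convex costs.

Suppose that the models are known, and that each agent observes one real sub-Gaussian disturbance per period, to which its optimal control responds in a bi-Lipschitz way. For large $N$ we construct a randomized dominant-strategy mechanism whose *total* welfare loss is bounded independently of $N$, although welfare is of order $N$. It balances power and budget exactly, is individually rational ex ante, and has payments converging to the Lagrange payments. The costs need not be quadratic, nor the noise Gaussian. The rate is optimal and randomization is essential. For identical scalar Linear-Quadratic-Gaussian (LQG) agents, every dominant-strategy mechanism loses at least a constant, and every deterministic one loses at least order $\sqrt{N/\log N}$.

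If the models are private or the observations are vectors, the optimal worst-case loss is of order $\sqrt N$. The lower bound holds already for two-period scalar LQG agents with private coefficients. This confirms, in quantitative form, a conjecture of Ma and Kumar.

## I. Introduction

In a static market, the Vickrey-Clarke-Groves (VCG) mechanism maximizes social welfare and makes honesty optimal for each agent whatever the others do. An Independent System Operator (ISO) would like the same guarantee in a real-time power market. There the generators and loads are stochastic dynamic systems, they bid repeatedly, and power must balance at every time.

Ma and Kumar [1] posed this problem and proposed a layered VCG mechanism for scalar LQG agents with known parameters. Their dominance theorem assumes that all agents behave rationally, and hence truthfully, at later times. They also sought budget balance, individual rationality, and payments close to the Lagrange payments. They conjectured that dominance is out of reach for general agents, and for LQG agents with unknown parameters.

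Once the assumption about future behavior is removed, a feedback loop appears. An agent's bid moves the dispatch. The others see this and may change their later bids, which moves the agent's later dispatch. They can therefore reward a lie. We show that this loop rules out exact efficiency even for two scalar LQG agents with known parameters. The question becomes how much welfare dominance costs.

The table gives the worst-case total loss for a fixed horizon and independent, risk-neutral agents with smooth, strongly convex costs. The first two rows concern the regular scalar markets of Definition 3, where welfare is of order $N$.

| Private information | Mechanisms | Optimal loss |
|---|---|---|
| One number per period, known models | Randomized | $\Theta(1)$ |
| One number per period, known models | Deterministic | $\Omega(\sqrt{N/\log N})$ and $O(\sqrt N)$ |
| Vector observations or private parameters | Either | $\Theta(\sqrt N)$ |

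Thus the dimension of the private information sets the rate. The upper bounds do not need LQG structure, and all the lower bounds are proved for LQG agents.

The first row is the main result. Each agent is dispatched nearly as a price taker, and also absorbs a share of the imbalance, of order $N^{-1/2}$. Only this share can be manipulated by the others. A secret *dither* of the same order blurs what they learn, so the expected reward for a lie becomes a smooth function of the lie, with a small slope. A rare *audit* measures the first-order effect of their strategy, which the ISO does not know, and charges for it. What remains is of second order, and is outweighed by the agent's own loss from being dispatched wrongly.

Section II discusses related work and Section III sets up the model. Section IV treats scalar observations, and Section V treats unknown models and vector observations. Section VI proves the lower bounds, and Section VII concludes.

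## II. Related Works

Bergemann and Välimäki [2] and Athey and Segal [3] implement efficient dynamic policies in equilibria that rely on the future honesty of the other agents. Csóka [4] shows that iterated weak dominance can eliminate the truthful equilibrium of the balanced mechanism in [3]. He gives a mechanism that guarantees each honest agent its expected payoff, although honesty need not be a best response. Satchidanandan and Dahleh [5] obtain dominance among non-bankrupting strategies in a repeated two-stage game with long-run average payoffs.

For large markets, Azevedo and Budish [6] and Li and Zhang [7] obtain approximate incentive compatibility. McAfee's static double auction [8] is exactly dominant and loses at most one trade. Theorem 1 is a counterpart of that result for agents who keep receiving private information.

Several ingredients of our mechanisms have precedents. The payments follow the dynamic envelope formula of Pavan, Segal and Toikka [9]. Estimating an envelope integral by occasionally running the mechanism on a resampled bid is due to Babaioff, Kleinberg and Slivkins [10], building on Archer et al. [11]. In those works bids are submitted once. Nissim, Smorodinsky and Tennenholtz [12] combine noise with strict incentives to obtain exact truthfulness in a static setting. Balancing the budget through an excluded agent is due to Faltings [13], and prices computed from the other agents' bids appear in Segal [14].

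Our $\sqrt N$ lower bound is an integrability obstruction, related in spirit to that of Jehiel and Moldovanu [15] for interdependent values. The gap between deterministic and randomized mechanisms parallels the one known for bandit auctions [10], [16]. We know of no earlier exactly dominant mechanism with bounded loss for the problem of [1], and of no earlier lower bound on its loss.

## III. Stochastic Dynamic Markets

### A. Agents and Mechanisms

Fix $T\ge2$. At time $t=1,\dots,T$, agent $i$ privately observes $w_i(t)$ and then receives a dispatch $u_i(t)\in\mathbb R$, subject to
$$\sum_i u_i(t)=0. \tag{1}$$
The observations are independent over $i$ and $t$. A private parameter with a known prior can be included in $w_i(1)$.

Substituting the agent's state equation into its stage costs gives a total cost $J_i(u_i,w_i)$. We measure cost relative to abstaining, so $J_i(0,w)=0$. The agent's *model* consists of $J_i$ and the laws of its observations.

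We write $|\cdot|$ for the Euclidean norm and $\|X\|=(\mathbb E|X|^2)^{1/2}$.

**Definition 1.** A market is *convex*, with constant $\kappa\ge1$, if each $J_i$ is $C^2$ in $u$, with $\kappa^{-1}I\preceq\nabla_u^2J_i\preceq\kappa I$ and $\|\nabla_uJ_i(0,w_i)\|\le\kappa$.

Until Section VI, $c$ and $C$ denote positive constants depending only on $\kappa$ and $T$.

In a *mechanism*, each agent submits a sealed bid $\hat w_i(t)$ at time $t$. The ISO chooses a dispatch satisfying (1), using the bids so far and its own secret randomness. It then publishes the whole dispatch vector. After time $T$ it collects payments $p_i$. Agent $i$ minimizes its expected *net cost* $\mathbb E[J_i+p_i]$.

An *opposition* to agent $i$ is a measurable rule giving all the other agents' bids as functions of the dispatch published so far. Any strategies of the others, coordinated or not, become an opposition once we condition on their observations and coins. A strategy of agent $i$ is *admissible* against an opposition if $u_i$ is square integrable and $p_i$ is integrable.

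**Definition 2.** Truth-telling is *dominant* if, for every agent and every opposition against which it is admissible, no admissible strategy has a smaller expected net cost.

A deviation may begin at any time and on any event. Dominance therefore also gives conditional optimality, almost surely, after every history in which the agent itself has been truthful.

The *loss* of a mechanism is $\mathbb E\sum_iJ_i$ under truthful play, minus the least value attainable by a planner who sees all observations as they occur and obeys (1).

### B. Prices and Welfare Loss

A *control* for agent $i$ is a square-integrable $u\in\mathbb R^T$ such that, for each $t$, $(u(s),w_i(s))_{s\le t}$ is independent of $(w_i(s))_{s>t}$. Every square-integrable dispatch is a control, whatever strategies are used.

**Lemma 1.** *In a convex market, for each price vector $\alpha\in\mathbb R^T$, the cost $\mathbb E[J_i(u,w_i)+\alpha\cdot u]$ has a unique minimizing control $\varphi_i^\alpha(w_i)$, and*
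$$\|\varphi_i^\alpha-\varphi_i^\beta\|\le\kappa|\alpha-\beta|,\qquad(\beta-\alpha)\cdot\mathbb E[\varphi_i^\alpha-\varphi_i^\beta]\ge\kappa^{-1}|\alpha-\beta|^2. \tag{2}$$
*There is a unique $\lambda$ with $\sum_i\mathbb E\varphi_i^\lambda=0$. Put $\varphi_i=\varphi_i^\lambda$, $L_i(u,w)=J_i(u,w)+\lambda\cdot u$ and $v_i=\mathbb EL_i(\varphi_i,w_i)$. Then $|\lambda|,\|\varphi_i\|\le C$, and every control satisfies*
$$\frac1{2\kappa}\|u-\varphi_i\|^2\le\mathbb EL_i(u,w_i)-v_i\le\frac\kappa2\|u-\varphi_i\|^2. \tag{3}$$
*For truthful play of a mechanism, put $\delta_i=u_i-\varphi_i(w_i)$ and $\Lambda=\sum_i\|\delta_i\|^2$. Then*
$$\frac\Lambda{2\kappa}-C\le\text{loss}\le\frac{\kappa\Lambda}2. \tag{4}$$

*Proof.* The cost is continuous and strongly convex on the Hilbert space of controls adapted to $w_i$, so it has a unique minimizer there. The first-order condition is
$$\mathbb E[\partial_{u(t)}J_i(\varphi_i^\alpha,w_i)+\alpha(t)\mid w_i(1),\dots,w_i(t)]=0.$$
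Hence the linear term of the Taylor expansion about $\varphi_i^\alpha$ has mean zero for every control. This proves (3), at any price vector.

Apply the upper bound in (3), at price $\alpha$, to the control $\varphi_i^\alpha-(\beta-\alpha)/\kappa$. It shows that the optimal cost at $\beta$ exceeds that at $\alpha$ by at most $(\beta-\alpha)\cdot\mathbb E\varphi_i^\alpha-|\beta-\alpha|^2/(2\kappa)$. Adding the symmetric inequality gives the second part of (2). Adding the lower bounds in (3) at the two prices gives
$$\kappa^{-1}\|\varphi_i^\alpha-\varphi_i^\beta\|^2\le(\beta-\alpha)\cdot\mathbb E[\varphi_i^\alpha-\varphi_i^\beta],$$
and hence the first part.

The map $\alpha\mapsto-\sum_i\mathbb E\varphi_i^\alpha$ is continuous and strongly monotone, so it has a unique zero. Strong convexity gives $\|\varphi_i^0\|\le\kappa^2$, and (2) then bounds $\lambda$ and $\varphi_i$.

Under (1), $\sum_iJ_i=\sum_iL_i$, so the planner's cost is at least $\sum_iv_i$. It is at most $\sum_iv_i+C$, by (3) applied to the balanced dispatch $\varphi_i-N^{-1}\sum_j\varphi_j$, since $\|\sum_j\varphi_j\|^2\le CN$. Summing (3) now gives (4). ∎

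We call $\lambda\cdot u_i$ the *Lagrange payment*. Here $\lambda$ is the multiplier of the expected balance constraint.

## IV. Systems with Scalar Observations

**Definition 3.** A convex market is *regular scalar* if each agent satisfies the following.

1. Each $w(t)$ is real, with a positive density $f_t$ on an open interval to which its bids are confined. Its variance is at least $1/\kappa$, and $\mathbb E\exp(w(t)^2/\kappa^2)\le2$.
2. $J$ is $C^3$ in $(u,w)$, with second and third derivatives bounded by $\kappa$.
3. The price-taking policy has a version with $\kappa^{-1}|w-w'|\le|\varphi(w)-\varphi(w')|\le\kappa|w-w'|$.

The third condition says that every disturbance matters for the control.

**Example 1.** Let $x(1)=w(1)$ and $x(t+1)=ax(t)+bu(t)+w(t+1)$, with $w(T+1)=0$ and noises as in condition 1. Up to normalization, let
$$J=\sum_{t=1}^T\big[Q(x(t+1))+R(u(t))\big].$$
Suppose that $|a|,|b|,Q'',R''$ are bounded above and away from zero, and that $Q,R$ are $C^3$ with $Q'(0),R'(0),Q''',R'''$ bounded, uniformly over agents. Convexity and condition 2 are immediate.

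For condition 3, let $V_t$ be the price taker's value function, with $V_{T+1}=0$. Put $P_t(y)=\mathbb E(Q+V_{t+1})(y+w(t+1))$. The optimal feedback $k_t$ satisfies
$$k_t'=\frac{-abP_t''}{R''+b^2P_t''},\qquad V_t''=\frac{a^2P_t''R''}{R''+b^2P_t''}.$$
By backward induction, $|k_t'|$ is bounded above and away from zero. The closed-loop map $w\mapsto x$ is bi-Lipschitz, since its inverse is $w(t+1)=x(t+1)-ax(t)-bk_t(x(t))$. So condition 3 holds.

Quadratic $Q,R$ and Gaussian noise give the agents of [1] with horizon $T+1$. Their last input is optimally zero and their last noise affects no decision, so we have omitted both.

### A. The Dithered Mechanism

Let $K=\lceil(\log N)^{2/3}\rceil$, $n_0=0$ and $n_t=2n_{t-1}+3$. A constant $C_0\ge1$ will be chosen below. For sequences $y$ and $\omega$, define the splice
$$[y|\omega]_r=(y(1),\dots,y(r-1),\omega(r),\dots,\omega(T)),\qquad[y|\omega]_{T+1}=y.$$

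**Secret draws.** The ISO picks a *slack agent* uniformly at random and ignores its bids. For each other agent it makes the following independent draws. We omit the agent's index where possible.

- *Levels* $K=M_0\ge M_1\ge\dots\ge M_T\ge0$. These form an integer Markov chain with $\mathbb P(M_t\ge k\mid M_{t-1})=2^{-(n_t-n_{t-1})k}$ for $0\le k\le M_{t-1}$.
- *Dithers* $\xi_1,\dots,\xi_T$, independent and uniform on $[-1,1]$.
- An *audit time* $\tau$, with $\pi_r:=\mathbb P(\tau=r)=1/N$ for $1\le r\le T$, and $\pi:=\pi_{T+1}=1-T/N$.
- Two independent copies $\omega,\omega'$ of the agent's observation sequence.

**Dispatch.** From time $\tau$ onward the agent's bids are replaced by simulated ones. Its *request* is
$$z(t)=\varphi_t([\hat w|\omega]_\tau)+\eta_t\xi_t,\qquad\eta_t=C_0N^{-1/2}\,2^{(n_{t-1}+1)M_t}.$$
Let $S(t)$ be the sum of the $N-1$ requests. With $\operatorname{clip}_x$ denoting projection onto $[-x,x]$, cut this imbalance into slices
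$$S_k(t)=\operatorname{clip}_{(k+1)\sqrt N}S(t)-\operatorname{clip}_{k\sqrt N}S(t),\qquad0\le k\le K.$$
The agent receives
$$u(t)=z(t)+\rho(t),\qquad\rho(t)=-\frac1{N-1}\sum_{k=0}^{M_t}2^{n_tk}S_k(t).$$
The slack agent receives whatever makes (1) hold.

Large imbalances are thus absorbed by the few agents at high levels, and only those agents need a large dither. The levels thin out over time because an agent can learn about its level from its past dispatch.

**Payments.** Define
$$W_t(x,s)=\frac{\mathbf 1\{s<x\}-\mathbb P(w(t)>s)}{f_t(s)},$$
$$\Psi_t(y,u)=\sum_{r=t+1}^{T+1}\pi_r\,\mathbb E_{\omega'}\,\partial_{w(t)}J(u,[y|\omega']_r)-\pi\,\partial_{w(t)}J(\varphi(y),y),$$
where $\partial_{w(t)}$ acts on the second argument of $J$. An agent other than the slack pays
$$p=\mathbf 1\{\tau=T+1\}\,L(\varphi(\hat w),\hat w)-J(u,[\hat w|\omega']_\tau)+\sum_{t=1}^T\mathbf 1\{\tau=t\}\,N\,W_t(\hat w(t),\omega(t))\,\Psi_t([\hat w|\omega]_t,u). \tag{5}$$
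The last sum is the *audit charge*. The slack agent receives the sum of all these payments.

**Theorem 1.** *There are $C_0$, $C$ and $N_0$, depending only on $\kappa$ and $T$, such that the following holds in every regular scalar market with known models and $N\ge N_0$.*

1. *Truth-telling is dominant. An admissible strategy does strictly worse if, with positive probability, it lies while its bids are still being used.*
2. *Power and payments sum to zero for all bids and all draws.*
3. *The loss is at most $C$.*
4. *Under truthful play, every agent has negative expected net cost.*
5. *Under truthful play, $\mathbb E|p_i-\lambda\cdot u_i|\le N^{-1/2+o(1)}$ for every $i$.*

Part 2 holds by construction. The other parts are proved in the next two subsections.

We first record the properties of the levels. We have $\mathbb P(M_t\ge k)=2^{-n_tk}$ for $k\le K$. The process $\Gamma_t=\sum_{k\le M_t}2^{n_tk}$ is a martingale, with $\Gamma_t\le2\cdot2^{n_tM_t}$. Since $|S_k(t)|\le\sqrt N$, we have $|\rho(t)|\le2\Gamma_t/\sqrt N$ whatever the bids are. The choice of $n_t$ gives
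$$\mathbb E\eta_t^2\le\frac{C_0^2}N\sum_{k\ge0}2^{-k}=\frac{2C_0^2}N,\qquad\mathbb E\Big[\frac{\Gamma_t}{\sqrt N\eta_t}\,\Big|\,M_{<t}\Big]\le\frac2{C_0}\sum_{k\ge0}2^{-k}=\frac4{C_0}. \tag{6}$$
Finally, $\eta_t$ and $|\rho(t)|$ never exceed
$$\gamma:=4C_0\,2^{n_TK}N^{-1/2}=N^{-1/2+o(1)}.$$

### B. Incentive Compatibility

The slack agent's bids affect nothing. Fix any other agent and an opposition. Condition on the identity of the slack and on the ISO's draws for all the remaining agents. Put $\chi_t=(M_t,\xi_t)$.

By induction on $s$, everything published through time $s$ is a function of this agent's $z(1),\dots,z(s)$ and $M_1,\dots,M_s$. So is $\rho(s)$. In particular, the agent's dispatch is a function $U(y,\chi)$ of $y=[\hat w|\omega]_\tau$ and $\chi$. This function depends on the opposition and need not be continuous. Define
$$F(y,w,\chi)=\sum_{r=1}^{T+1}\pi_r\,\mathbb E_{\omega,\omega'}J\big(U([y|\omega]_r,\chi),[w|\omega']_r\big)-\pi J(\varphi(y),w),$$
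and let $Y=\nabla_wF$.

**Lemma 2 (Smoothing by dither).** *Let $\varepsilon=C(\gamma+1/C_0)$, where $C$ depends neither on $C_0$ nor on the opposition. Then $Y$ is $\varepsilon$-Lipschitz in $w$. If the fixed sequences $y,y'$ agree before time $t$, then*
$$\big|\mathbb E[Y(y,w,\chi)-Y(y',w,\chi)\mid\chi_{<t}]\big|\le\varepsilon|y-y'|.$$

*Proof.* We first prove both statements for
$$D=\nabla_wJ(U(y,\chi),w)-\nabla_wJ(\varphi(y),w).$$
By condition 2, for each vector $h$ the function $(u,w)\mapsto\nabla_wJ(u+h,w)-\nabla_wJ(u,w)$ is bounded by $C|h|$ and is $C|h|$-Lipschitz. Since $|U-\varphi(y)|\le C\gamma$, the first statement follows.

Let $\rho^s=(\rho(1),\dots,\rho(s),0,\dots,0)$. Write $D=D_0+\dots+D_T$, where
$$D_0=\nabla_wJ(z,w)-\nabla_wJ(\varphi(y),w),\qquad D_s=\nabla_wJ(z+\rho^s,w)-\nabla_wJ(z+\rho^{s-1},w).$$
For fixed $\chi$, the term $D_0$ is $C\gamma$-Lipschitz in $y$.

For $s\ge1$, condition on all the levels and on $\xi_{<t}$. The requests before time $t$ are the same for $y$ and $y'$. The later requests are independent and uniform on intervals of length $2\eta_r$, whose centers differ by at most $\kappa|y-y'|$. Couple the two requests maximally at each time $r$ with $t\le r\le s$, and use the same $\xi_r$ at all other times.

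If the requests agree through time $s$, then $\rho^s$ is the same in both runs. The two values of $D_s$ then differ by at most $C\gamma|y-y'|$. The requests fail to agree with probability at most $\sum_{r=t}^s\kappa|y-y'|/(2\eta_r)$. In every case $|D_s|\le C\Gamma_s/\sqrt N$. So the conditional means of $D_s$ differ by at most
$$C|y-y'|\Big(\gamma+\sum_{r=t}^s\frac{\Gamma_s}{\sqrt N\eta_r}\Big).$$
Now average over $M_t,\dots,M_T$. The martingale property replaces $\Gamma_s$ by $\Gamma_r$, and (6) gives the second statement for $D$.

Finally, $Y-\pi D$ is a sum of $T$ terms with weight $1/N$. Each is an average of $D+\nabla_wJ(\varphi(\cdot),\cdot)$ at spliced arguments, with some coordinates set to zero. Splicing preserves agreement before time $t$ and does not increase distances. These terms therefore add at most $C(\gamma+1/C_0+1/N)$ to the constants, and $1/N\le\gamma$. ∎

*Proof of Theorem 1, part 1.* Fix an admissible strategy, and condition on its own coins. Let $\hat w$ be the bids that it would make, with the same $w$ and $\chi$, if $\tau$ were $T+1$.

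Then $\hat w(t)$ is a function of $(w_{\le t},\chi_{<t})$, and $(\hat w,w,\chi)$ is independent of $(\tau,\omega,\omega')$. The actual bids equal $\hat w$ up to and including time $\tau$, and later bids are never used. So we may use $\hat w$ throughout. Admissibility and condition 3 give $\|\hat w\|<\infty$, which justifies the expectations below. Put $e=\hat w-w$.

*Step 1: the expected net cost.* Given $\tau=r$, the pair $(u,w_{<r})$ is independent of $w_{\ge r}$. We may therefore replace $w_{\ge r}$ by $\omega'_{\ge r}$ in the agent's cost, which gives
$$\mathbb EJ(u,w)=\pi\,\mathbb EJ(\varphi(\hat w),w)+\mathbb EF(\hat w,w,\chi).$$
The first two terms of (5) have total mean $\pi\,\mathbb E[\lambda\cdot\varphi(\hat w)]-\mathbb EF(\hat w,\hat w,\chi)$.

For the audit charge, put $y=(\hat w_{<t},s,w_{>t})$ and
$$m_t(s)=\mathbb E[Y_t(y,y,\chi)\mid w_{<t},\chi_{<t}].$$
For $r>t$, the pairs $([y|\omega]_r,[y|\omega']_r)$ and $(y,[y|\omega']_r)$ have the same law given $(w_{<t},\chi)$. Hence
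$$m_t(s)=\mathbb E[\Psi_t(y,U(y,\chi))\mid w_{<t},\chi_{<t}].$$
An audit at time $t$ runs the mechanism on just such a sequence, with $s=\omega(t)$. Its contribution to the expected payment is therefore
$$\mathbb E\int\big(\mathbf 1\{s<\hat w(t)\}-\mathbb P(w(t)>s)\big)m_t(s)\,ds=\mathbb E\int_{w(t)}^{\hat w(t)}m_t(s)\,ds,$$
where we used that the function $m_t$ is independent of $w(t)$.

The expected net cost thus equals $\pi\,\mathbb EL(\varphi(\hat w),w)+\mathcal R$, where
$$\mathcal R=\mathbb E\Big[F(\hat w,w,\chi)-F(\hat w,\hat w,\chi)+\sum_t\int_{w(t)}^{\hat w(t)}m_t(s)\,ds\Big].$$
Under truth-telling this cost is $\pi v$, whatever the opposition.

*Step 2: the remainder is of second order.* Put $y^t=(\hat w_{\le t},w_{>t})$, so that $y^T=\hat w$. By Lemma 2, $Y$ is $\varepsilon$-Lipschitz in $w$ and $m_t$ is $2\varepsilon$-Lipschitz. Also
$$\mathbb E[e(t)m_t(\hat w(t))]=\mathbb E[e(t)Y_t(y^t,y^t,\chi)].$$
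Up to an error of at most $2\varepsilon\|e\|^2$, therefore, $\mathcal R$ equals
$$\sum_t\mathbb E\big[e(t)\big(Y_t(y^t,y^t,\chi)-Y_t(y^T,y^T,\chi)\big)\big]=\sum_{t<s}\mathbb E\big[e(t)\big(Y_t(y^{s-1},y^{s-1},\chi)-Y_t(y^s,y^s,\chi)\big)\big].$$
In the $(t,s)$ term, condition on $w$ and $\chi_{<s}$. This fixes $e(t)$, $y^{s-1}$ and $y^s$. The two sequences differ only at time $s$, by $e(s)$. Since $\chi$ is independent of $w$, Lemma 2 bounds the term by $2\varepsilon\,\mathbb E|e(t)e(s)|$. Hence $|\mathcal R|\le C\varepsilon\|e\|^2$.

*Step 3: conclusion.* The sequence $\varphi(\hat w)$ is a control. By (3) and condition 3, the expected net cost is at least
$$\pi v+\Big(\frac\pi{2\kappa^3}-C\varepsilon\Big)\|e\|^2.$$
Choose $C_0$, and then $N_0$, so that $\pi\ge1/2$, $\gamma\le1$ and $C\varepsilon\le1/(8\kappa^3)$. The strategy then costs at least $\|e\|^2/(8\kappa^3)$ more than truth-telling. Averaging over the variables on which we conditioned completes the proof. ∎

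### C. Welfare, Individual Rationality and Lagrange Payments

*Proof of Theorem 1, parts 3–5.* Let all agents be truthful, and fix the slack agent $i_0$.

*Welfare.* Given all the levels, the requests at time $t$ are independent and uniformly sub-Gaussian. This holds because $[w|\omega]_\tau$ has the law of $w$, $\varphi$ is Lipschitz, and $\eta_t\le1$. Their means sum to $-\mathbb E\varphi_{i_0,t}$, which is bounded. The sub-Gaussian Hoeffding inequality gives
$$\mathbb P(|S(t)|>x\sqrt N\mid\text{levels})\le Ce^{-cx^2},\qquad\mathbb E[S_k(t)^2\mid\text{levels}]\le CNe^{-ck^2}.$$
By Minkowski's inequality,
$$\|\rho(t)\|\le\frac C{\sqrt N}\sum_{k\ge0}2^{n_tk/2}e^{-ck^2/2}\le\frac C{\sqrt N}.$$
The dither has mean square at most $C/N$ by (6). So does $\varphi([w|\omega]_\tau)-\varphi(w)$, since $\mathbb P(\tau\le T)=T/N$. Thus $\|\delta_i\|^2\le C/N$ for $i\ne i_0$.

Let $N_k$ be the number of agents with $M_t\ge k$. Then
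$$-u_{i_0}(t)=\big(S(t)-\operatorname{clip}_{(K+1)\sqrt N}S(t)\big)+\sum_{k=0}^KS_k(t)\Big(1-\frac{2^{n_tk}N_k}{N-1}\Big).$$
The first term has mean square at most $CNe^{-cK^2}\le C$. Since $N_k$ is binomial, the factor multiplying $S_k(t)$ has mean square at most $2^{n_tk}/(N-1)$. The sum therefore has norm at most $C\sum_k2^{n_tk/2}e^{-ck^2/2}\le C$. Hence $\Lambda\le C$ for each choice of $i_0$, and (4) proves part 3.

*Individual rationality.* Taking $u=0$ in (3) gives $v_i\le-\|\varphi_i\|^2/(2\kappa)$. By conditions 1 and 3, this is at most $-c$. An agent that is not the slack has expected net cost $\pi v_i$. The expected net costs sum to at most $\sum_jv_j+C$, so that of the slack is at most
$$v_{i_0}+(1-\pi)\sum_{j\ne i_0}v_j+C\le C.$$
Overall, agent $i$ expects at most $(1-1/N)\pi v_i+C/N$. This is negative for large $N$.

*Payments.* Consider an agent other than the slack. If $\tau=T+1$, then
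$$|p-\lambda\cdot u|=|L(\varphi(w),w)-L(u,w)|\le C\gamma(1+|w|).$$
On $\{\tau\le T\}$, the terms other than the audit charge contribute at most $C/N$ to $\mathbb E|p-\lambda\cdot u|$. In the audit charge, $|\Psi_t(y,u)|\le C\gamma(1+|y|)$, so its expected absolute value is at most
$$C\gamma\sum_t\mathbb E\int\big|\mathbf 1\{s<w(t)\}-\mathbb P(w(t)>s)\big|(1+|s|)\,ds\le C\gamma.$$
So $\mathbb E|p-\lambda\cdot u|\le C\gamma$. By part 2, the same quantity for the slack is at most $CN\gamma$. Each agent is the slack with probability $1/N$, which proves part 5. ∎

## V. Systems with Unknown Models or Vector Observations

We now allow observations of any dimension, and let each agent's model be private. At time 1, each agent also bids a model satisfying Definition 1. A simple mechanism turns out to have the optimal rate.

The ISO designates $m=\lceil\sqrt N\rceil$ agents as *reserves* and ignores their bids. The rest are *active*. For each active agent $i$, it computes the price vector $\lambda_i$ at which the other active agents balance in expectation, according to the models they bid. It applies agent $i$'s reported optimal policy at price $\lambda_i$ to that agent's bids, and charges $\lambda_i\cdot u_i$. The reserves share the imbalance and the revenue equally.

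**Theorem 2.** *In every convex market with $N\ge8$, this deterministic mechanism makes truthful bidding of models and observations dominant. It balances power and budget exactly, and its loss is at most $C\sqrt N$.*

*Proof.* A reserve's bids affect nothing. An active agent's price is fixed by bids that the others make before anything is published. Each admissible strategy gives it a control at that price, and truth-telling gives it the optimal one.

At the price $\lambda$, the expected total dispatch of the active agents other than $i$ has size at most $C(m+1)$. There are at least $N/2$ of these agents. So (2) gives $|\lambda_i-\lambda|\le C/\sqrt N$, and then $\|\delta_i\|\le C/\sqrt N$.

By independence, the total dispatch of the active agents has norm at most $C\sqrt N$. Each reserve therefore has $\|\delta_i\|\le C$. Thus $\Lambda\le C\sqrt N$, and (4) applies. ∎

## VI. Lower Bounds for LQG Systems

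In this section the agents are identical, and $\lambda=0$ by symmetry. Constants may depend on the agents' model and on $T$, but not on $N$ or the mechanism. We may assume $\Lambda<\infty$, since otherwise the loss is infinite.

A *dominant mechanism* is one in which truth-telling is dominant, and is admissible against every opposition with bounded bids. The second requirement only prevents Definition 2 from holding vacuously. The mechanisms above, with the model bids omitted, meet it in those markets below to which they apply.

Fix agent $i$ and write $\theta=w_i(1)$. In each market below, $\theta$ has a positive continuous density on an open set. The cost is a polynomial of degree two in $(u,w(2),\dots,w(T))$, with coefficients smooth in $\theta$. For an opposition with bounded bids, let $\mathbb E_\theta$ denote expectation under truth-telling given $\theta$, and let $V(\theta)=\mathbb E_\theta[J+p_i]$. We use a weak form of the envelope theorem [17].

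**Lemma 3.** *In a dominant mechanism, $\nabla V=\mathbb E_\theta\nabla_\theta J$ in the sense of distributions. If $\theta$ is real and $J$ is affine in $\theta$, then $V'$ is nonincreasing.*

*Proof.* On any compact set of first observations, an agent observing $\theta+h$ may bid $\theta$ and be truthful afterwards. This is admissible. Hence, for each $h$ and almost every $\theta$,
$$V(\theta+h)-V(\theta)\le\mathbb E_\theta[J(u_i,\theta+h,w_{>1})-J(u_i,\theta,w_{>1})].$$
Both $V$ and $\mathbb E_\theta|u_i|^2$ are locally integrable. Integrate against a nonnegative test function, divide by $|h|$, and let $h\to0$ along a line from both sides. This proves the first statement. For the second, add the inequalities for $(\theta,h)$ and $(\theta+h,-h)$. ∎

### A. Known System Parameters

A *scalar LQG market* is Example 1 with identical agents, standard normal noises, $Q(x)=qx^2/2$ and $R(u)=ru^2/2$, where $q,r>0$ and $ab\ne0$. Here
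$$J=\tfrac12u^\top Hu+u^\top Gw,\qquad\varphi(w)=\Phi w,$$
with $\Phi$ lower triangular and having nonzero diagonal entries. The first column $g$ of $G$ has last entry $g_T=qba^T\ne0$.

**Theorem 3.** *In a scalar LQG market with any $N\ge2$, every dominant mechanism has loss at least $c>0$.*

*Proof.* Let $\bar w$ be the average of the $w_j$, and put $d_i=u_i-\Phi(w_i-\bar w)$. The excess cost in (3) is exactly $\frac12\mathbb E\,\delta_i^\top H\delta_i$. Since $\delta_i=d_i-\Phi\bar w$ and $\sum_id_i=0$, the loss equals $\frac12\sum_i\mathbb E\,d_i^\top Hd_i$. It suffices to show that $\|d_i\|\ge c/\sqrt N$ for each $i$.

The other agents can estimate $\theta$ by
$$Z=\frac N{N-1}\Big(\frac{u_i(1)}{\Phi_{11}}+\frac1N\sum_{j\ne i}w_j(1)\Big)=\theta+\frac{N\,d_i(1)}{(N-1)\Phi_{11}}.$$
Put $\mu=N^{-1/2}$ and $h=-\operatorname{sign}(g_T\Phi_{TT})\sin\nu Z$, with $\nu>0$ chosen below. For a fixed sequence $w_{-i}$, consider the opposition that bids $w_{-i}$ but adds $\mu h$ to each bid at time $T$. By Lemma 3, $\mathbb E_\theta[g\cdot u_i]$ is nonincreasing in $\theta$. So is its average over $w_{-i}$.

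In terms of truthful play, this average is $m(\theta)=\mathbb E[\ell\,g\cdot u_i\mid\theta]$, where
$$\ell=\exp\Big(\mu h\sum_{j\ne i}w_j(T)-\tfrac12(N-1)\mu^2h^2\Big),\qquad\mathbb E[\ell^2\mid\theta]\le3.$$
Substituting $u_i=\Phi(w_i-\bar w)+d_i$ gives
$$m(\theta)=c_0\theta+c_1\mu\sin\nu\theta+\mathrm{err}(\theta),\qquad\|\mathrm{err}\|\le C(1+\mu\nu)\|d_i\|.$$
Here $c_0=(1-1/N)(g^\top\Phi)_1$ and $c_1=(1-1/N)|g_T\Phi_{TT}|$.

Let $f$ be the standard normal density and $\psi=(1+\cos\nu\theta)f\ge0$. Monotonicity gives $\int m\psi'\ge0$. Integrate the first two terms of $m$ by parts. Using $\mathbb E\cos\nu\theta\ge0$, $\mathbb E\cos^2\nu\theta\ge\frac12$ and $\|\psi'/f\|\le\nu+2$, we get
$$0\le2|c_0|-\tfrac12c_1\mu\nu+(\nu+2)\|\mathrm{err}\|.$$
Choosing $\mu\nu=(4|c_0|+2)/c_1$ yields $1\le C\sqrt N\|d_i\|$. ∎

When $N=2$, publishing the dispatch reveals nothing, because $u_2=-u_1$. So the assumption on future behavior in [1, Theorem 5] cannot be dropped. In particular, [1, Corollary 1], which asserts optimality regardless of the others' future strategies, does not hold as stated if agents may react to their own allocations.

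### B. Unknown System Parameters and Vector States

The remaining bounds start from the fact that someone must absorb a surprise at the last time.

Suppose that $w(T)$ is standard Gaussian. Suppose also that it enters $\varphi_T$ only through an additive term $\sigma\,\mathbf e\cdot w(T)$, for a constant $\sigma\ne0$ and a unit vector $\mathbf e$. With $\mu=N^{-1/2}$, put
$$\ell_{-i}=\prod_{j\ne i}\exp\big(\mu\,\mathbf e\cdot w_j(T)-\mu^2/2\big),\qquad A_i=(\ell_{-i}-1)\,\delta_i(T).$$
For a fixed $w_{-i}$ and a Borel set $B$, let $O_B$ be the opposition that bids $w_{-i}$, but adds $\mu\mathbf e$ to each last bid if $u_i(1)\in B$. Let $V_B$ be the corresponding function $V$.

Passing from $O_\emptyset$ to $O_B$ leaves the dispatch before time $T$ unchanged. Let $\Delta_B(\theta)$ be the resulting change in $\mathbb E_\theta u_i(T)$. Now $\ell_{-i}$ is the likelihood ratio of the shift, and it is independent of $(w_i,u_i(1))$. Hence
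$$\mathbb E_{w_{-i}}\Delta_B(\theta)=\mathbb E[\mathbf 1_B(u_i(1))A_i\mid\theta]. \tag{7}$$
In the same way, for $B=\mathbb R$, the average change in $\mathbb E_\theta[u_i(1)u_i(T)]$ is $\mathbb E[u_i(1)A_i\mid\theta]$.

**Lemma 4.** $|\sigma|\sqrt N\le\sum_i|\mathbb EA_i|+C\sqrt\Lambda$.

*Proof.* Let $\ell$ be the same product taken over all agents. By (1),
$$\sum_i\mathbb E[(\ell-1)\delta_i(T)]=-\sum_i\mathbb E[(\ell-1)\varphi_T(w_i)]=-\sigma\sqrt N.$$
Since $\|\ell-\ell_{-i}\|\le C/\sqrt N$, replacing $\ell$ by $\ell_{-i}$ in the $i$th term changes the sum by at most $C\sqrt\Lambda$. ∎

**Theorem 4.** *In each of the following convex markets, every dominant mechanism has loss at least $c\sqrt N-C$.*

*(a) The horizon is any $T\ge2$, the $w(t)$ are standard Gaussian vectors, and*
$$J=\tfrac12u^\top Hu+\sum_tu^\top G_tw(t),\qquad H\succ0.$$
*The last row of $G_T$ is nonzero. The last row of $G_1$ and the first row of $H^{-1}G_1$ are linearly independent.*

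*(b) The horizon is $T=2$, and the agents are scalar LQG agents with private coefficients. The first observation is $(a,b,\alpha)$, uniform on $(1,2)^2\times\{1<|\alpha|<2\}$. The remaining data are $x(1)=\alpha/a$, $q=1/(ab)$ and $r=3-b/a$, and $w(2)$ is standard normal.*

*In (b), the bound holds even if the ISO publishes nothing.*

*Proof.* In each case we will split $\theta$ into independent parts $(\vartheta,\theta')$ with two properties.

- (i) $\mathbb E[A_i\mid\theta]$ and $\mathbb E[u_i(1)A_i\mid\theta]$ depend only on $\theta'$.
- (ii) Some function $s(\theta)$, with $|s|\le C$, has $\mathbb E[s\mid\theta']=0$ and $\mathbb E[s\varphi_1\mid\theta']=1$.

Since $u_i(1)=\varphi_1+\delta_i(1)$, these imply
$$0=\mathbb E[s\,u_i(1)A_i]=\mathbb EA_i+\mathbb E[s\,\delta_i(1)A_i].$$
As $\delta_i(1)$ is independent of $\ell_{-i}$, the Cauchy–Schwarz inequality gives
$$|\mathbb EA_i|\le C\|\delta_i(1)\|\,\|\delta_i(T)\|. \tag{8}$$
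Thus an agent can absorb late surprises only to the extent that its first dispatch is distorted. By (8) and Lemma 4, $\sqrt N\le C(\Lambda+\sqrt\Lambda)$. The theorem then follows from (4). It remains to verify (i), (ii) and the hypothesis on $\varphi_T$.

*Market (a).* The first-order conditions give $\varphi_1=h\cdot\theta$, where $h$ is the first row of $-H^{-1}G_1$. They also show that $w(T)$ enters $\varphi_T$ as $-(G_Tw(T))_T/H_{TT}$, which has the required form.

Let $g$ be the last row of $G_1$. Choose a unit vector $\mathbf n\perp g$ with $h\cdot\mathbf n>0$. Put $\vartheta=\mathbf n\cdot\theta$ and $\theta'=\theta-\vartheta\mathbf n$.

By Lemma 3, $\nabla(V_B-V_\emptyset)=\Delta_B\,g$. So $V_B-V_\emptyset$ does not depend on $\vartheta$. Distributional derivatives commute, so neither does $\Delta_B$. By (7), $\mathbb E[\mathbf 1_B(u_i(1))A_i\mid\theta]$ depends only on $\theta'$, for every $B$. Since $u_i(1)A_i$ is integrable, approximation by simple functions gives (i). For (ii), take $s=\operatorname{sign}(\vartheta)/((h\cdot\mathbf n)\,\mathbb E|\vartheta|)$.

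*Market (b).* Here $x(2)=\alpha+bu(1)+w(2)$. Up to normalization,
$$J=\tfrac12ru(1)^2+\tfrac12q(1+a^2)x(2)^2+x(2)u(2)+\tfrac32u(2)^2.$$
Dynamic programming gives $\varphi_2=-x(2)/3$, so $\sigma=-1/3$, and
$$\varphi_1=-\frac{a+1/a-b/3}{3+ab-b^2/3}\,\alpha.$$
Take $\vartheta=a$ and $\theta'=(b,\alpha)$. Only the last two terms of $J$ involve $u(2)$, and they do not involve $a$. By Lemma 3, $V_{\mathbb R}-V_\emptyset$ does not depend on $a$. Its derivatives in $\alpha$ and $b$ are the changes in $\mathbb E_\theta u_i(2)$ and $\mathbb E_\theta[u_i(1)u_i(2)]$. These too are independent of $a$, and averaging over $w_{-i}$ gives (i).

For each $b\in[1,2]$, the fraction in $\varphi_1$ is a rational function of $a$ with a pole at zero, so it is not constant. By compactness, $\operatorname{Var}(\varphi_1\mid\theta')\ge c$. Hence (ii) holds with
$$s=\frac{\varphi_1-\mathbb E[\varphi_1\mid\theta']}{\operatorname{Var}(\varphi_1\mid\theta')}.$$
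This case used only $O_\emptyset$ and $O_{\mathbb R}$. Both are fixed bid sequences and need no published information. ∎

A mechanism that was efficient for all LQG coefficients and initial states would have zero loss in market (b). Theorem 4 therefore confirms the conjecture of [1, Section V-A], read as a statement about efficient mechanisms and dominance in the sense of Definition 2. Theorem 2 shows that the order $\sqrt N$ is exact.

**Example 2.** A single private parameter suffices at every horizon $T\ge2$. Take a scalar LQG agent with $a=b=1$, and add the cost $\beta\sum_tu(t)$. Let the first observation $(x(1),\beta)$ be standard Gaussian.

The last row of $G_T$ is $q$. The last row of $G_1$ is $(q,1)$, which is orthogonal to $(1,-q)$. So the conditions in (a) hold if $\varphi_1\ne0$ at $(x(1),\beta)=(1,-q)$. There the noise-free optimal trajectory minimizes
$$q\sum_{t=2}^Tx(t)^2+q\,(x(T+1)-1)^2+r\sum_{t=1}^T(x(t+1)-x(t))^2.$$
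Truncation at 1 does not increase this cost, so the unique minimizer has $x(t)\le1$. Stationarity in $x(2)$ gives $(q+2r)x(2)=r(1+x(3))\le2r$. Hence $\varphi_1=x(2)-1<0$.

Making one marginal cost private thus raises the optimal loss from $\Theta(1)$ to $\Theta(\sqrt N)$.

### C. Deterministic Mechanisms

**Theorem 5.** *In a scalar LQG market with known parameters, every deterministic dominant mechanism has loss at least $c\sqrt{N/\log N}-C$.*

*Proof.* Fix $w_{-i}$. Then $u_i(1)$ is a function of $\theta$. With $D=V_{\mathbb R}-V_\emptyset$, we have
$$V_B-V_\emptyset=\mathbf 1_B(u_i(1))\,D.$$
By Lemma 3, each $V_B$ has a locally absolutely continuous version, and $D'=g_T\Delta_{\mathbb R}$. On a component $I$ of the open set $\{D\ne0\}$, the indicator $\mathbf 1_B(u_i(1))$ agrees almost everywhere with a continuous function. Taking half-lines with rational endpoints for $B$, we find that $u_i(1)$ is almost everywhere constant on $I$.

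Put $Z=u_i(1)/\Phi_{11}$ and $X=\min\{1,(1+|\theta|)|Z-\theta|\}$. We claim that, with expectations over $\theta$ alone,
$$|\mathbb E[D'\mathbf 1_I]|\le C\|D'\mathbf 1_I\|\,\|X\mathbf 1_I\|. \tag{9}$$
Let $x_0$ be the point of $\bar I$ nearest to zero, and put $l=1/(1+|x_0|)$. On $I$ we have $1+|\theta|\ge1/l$. Within distance $l$ of $x_0$, the normal density satisfies $|f'/f|\le1/l$, so it varies by a bounded factor.

Suppose first that $I$ has length $|I|\le l$. Then $\int_ID'=0$, and $|f(\theta)-f(x_0)|\le Cf(\theta)|I|/l$ on $I$. So the left side of (9) is at most $C(|I|/l)\,\mathbb P(I)^{1/2}\|D'\mathbf 1_I\|$. Since $Z$ is constant on $I$, we have $X\ge|I|/(4l)$ on at least half of $I$. This gives (9).

Suppose next that $|I|>l$. Then $I$ contains an interval of length $l/2$ with endpoint $x_0$, and $X\ge1/8$ on at least half of that interval. The Gaussian tail bound gives $\mathbb P(I)\le Clf(x_0)$. So $\|X\mathbf 1_I\|^2\ge c\,\mathbb P(I)$, and (9) follows from the Cauchy–Schwarz inequality.

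Since $D'=0$ almost everywhere on $\{D=0\}$, summing (9) gives $|\mathbb E\Delta_{\mathbb R}|\le C\|\Delta_{\mathbb R}\|\|X\|$, still over $\theta$ alone. The factor $\|\Delta_{\mathbb R}\|$ is at most the sum of the conditional norms of $\delta_i(T)$, given the others' unshifted and shifted bids. The factor $\|X\|$ depends only on their first bids.

Average over $w_{-i}$, using (7) and the likelihood ratio $\ell_{-i}$. With unconditional norms, this gives
$$|\mathbb EA_i|\le C\|X\|\,\|\delta_i(T)\|.$$
Finally, $Z-\theta=\delta_i(1)/\Phi_{11}$. Splitting at $|\theta|=2\sqrt{\log N}$ gives $\|X\|\le C\sqrt{\log N}\,\|\delta_i(1)\|+1/N$. Lemma 4 now yields
$$\sqrt N\le C\big(\sqrt{\log N}\,\Lambda+\sqrt\Lambda\big),$$
and (4) completes the proof. ∎

## VII. Concluding Remarks

Exact dominance is incompatible with exact efficiency even for scalar LQG agents. In large regular scalar markets with known models, however, it costs only a bounded amount of welfare in total. It can be had together with exact budget balance, ex ante individual rationality and asymptotically Lagrange payments. Secret randomization is necessary for this rate. With vector observations or private parameters, the optimal worst-case loss is of order $\sqrt N$.

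Theorem 1 identifies a rate and is not yet a practical design. The constants in its proof grow doubly exponentially with $T$. The audit charges are rare but large, so risk neutrality matters. The slack agent must also be able to absorb a large imbalance if the others lie.

It remains open how the loss behaves over long horizons, under capacity constraints, and when private disturbances are correlated. A factor of $\sqrt{\log N}$ also separates our two bounds for deterministic mechanisms.
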